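# On Universality and Undecidability of the Stability Region of Linear-Memory Randomized Scheduling over Correlated Channels

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Pick-and-compare scheduling stores one schedule and tests it in each slot against a random candidate. Lotfinezhad, Liang and Sousa studied a version for time-varying channels, LM-RSP, and gave an inner bound on its stability region. We show that for general Markov channels no algorithm can determine the exact region. We consider one cell with Bernoulli arrivals, uniformly drawn candidates, and any fixed rational policy parameters. The channels are specially constructed finite Markov chains, with multiple rate levels and correlation across users. For every effectively open subset of the $m$-dimensional cube, we construct such a channel for $5m+20$ users for which a cross-section of the stability region is an exact copy of that set. Consequently, there is a single 25-user system in which stability, as a function of the arrival rate, is undecidable, and in which the average delay at stable rates has no computable bound. We also show that three users suffice for a reduction in traffic to destabilize the policy, on open sets of rates inside the capacity region.**

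## I. INTRODUCTION

The maximum-weight policy stabilizes every arrival rate in the interior of the capacity region, but it solves an optimization problem in every slot [1]. When channels are static, it is enough to draw one random schedule per slot and keep it if it beats the stored one [2]. When channels vary, the same guarantee can be recovered by storing a schedule for each channel state [3]. This table is usually too large to keep.

Lotfinezhad, Liang and Sousa [4] asked what is achieved with a single stored schedule. They proved that their linear-memory randomized scheduling policy, LM-RSP, stabilizes a scaled copy of the capacity region, and they bounded the delay inside that copy. Two questions remain:

- *Exactly which arrival rates does the policy stabilize?*
- *How large can the delay be at those rates?*

In a cell that serves one user per slot, one might expect simple answers. There is no routing, the queue dynamics are elementary, and the capacity region is a polytope. We prove that even here the answers are not computable.

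*First*, every effectively open set occurs as a cross-section of the stability region (Theorem 1). At the other rates of the cross-section, the system has no stationary distribution. The cross-section can be the complement of a Cantor set, or it can encode the halting problem. The policy is the same in all these examples, and the set is encoded entirely in the channel statistics.

*Second*, any two disjoint compact patterns of stable and unstable rates can be realized robustly, so that they survive small changes in all arrival rates (Theorem 2). In particular, the region can fail to be convex or monotone with three users.

*Third*, in one fixed system the delay at stable rates exceeds every computable bound (Corollary 2).

These are worst-case results over the general channel model of [4]. They use correlation across users and the piecewise-linear acceptance rule of [4]. We do not prove them for independent two-state channels or for the deterministic comparison of [2].

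Section II reviews earlier work. Sections III and IV describe the system and the policy. Sections V and VI give the results on stability and delay, and Section VII concludes. The theorems are proved in Appendix A, using the lemmas of Appendix B.

## II. RELATED WORK

The closest work on scheduling is [4]. Related studies treat tunable approximation algorithms [5] and CSMA [6] under channel variation. They provide throughput guarantees, whereas we ask what the exact region of a given policy can be. Nonconvex and nonmonotone regions are known in multiclass networks with routing [7].

Gamarnik [8] proved undecidability of stability for constrained random walks and for generalized priority policies, where the policy is part of the input. Gamarnik and Katz treated buffer priority networks with deterministic arrivals, some finite buffers and some zero service times [9]. They also treated the deterministic Skorokhod problem with a given initial state [10]. In [10] they identify an obstacle to stochastic versions: a random trajectory would have to follow a computation forever. We avoid this obstacle by showing that long finite computations are followed often enough to make a mean return time infinite.

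For differential equations, Korda [11] proved that Lyapunov stability of polynomial vector fields is undecidable. Shevchenko, Liu and Liu [12] proved undecidability of global asymptotic stability for homogeneous polynomial fields. We do not use these results. They do not show which fields a scheduler can generate, and instability of a fluid model does not in general imply stochastic instability.

Several of our tools are borrowed. The recursion in Lemma 7 adapts Hooper's idea [13] and its reversible form due to Kari and Ollinger [14]. We also use Bennett's history tape [15], Moore's affine encoding of stacks [16], and a clocked differential equation in the manner of Branicky [17]. Lemma 1 is the usual Poisson-equation method of averaging, and Lemma 2 is a fluid criterion of the type in [18]. The main new ingredient is the exact synthesis of drifts from channel statistics in Lemmas 3–5.

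## III. SYSTEM MODEL

### A. Queueing

A base station has $N=d+1\ge3$ users, numbered $0,\dots,d$, each with an infinite buffer. Vectors are rows, $e_j$ is a unit vector, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. In slot $t$, one user $I(t)$ is served at its current rate. The backlog vector satisfies
$$X(t+1)=\big(X(t)-c_{I(t)}(t)\,e_{I(t)}\big)^++A(t).$$
The arrivals $A_j(t)$ are independent Bernoulli variables with means $a_j$. As in [4], the system is *stable in the mean* if
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|X(t)\|<\infty .$$
We require this from every initial state. If it holds from even one state, the time-averaged laws are tight, and so a stationary distribution exists.

### B. Channel State Process

The channel $s(t)$ is a finite, irreducible, aperiodic Markov chain, independent of the arrivals. Each state determines a rate vector $c\in\mathbb Z_+^N$, and distinct states may have the same rates. A channel is *rational* if its transition probabilities are rational. The capacity region $\Gamma$ consists of the nonnegative vectors dominated by the long-run service rate of some scheduling rule.

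## IV. SCHEDULING POLICY

Fix rational numbers $\alpha>0$ and $0<\rho<1$ for the whole paper. Define
$$\varphi(y,y';X)=\frac{y-y'}{\max(y,y')+\alpha\|X\|},\qquad f(\varphi)=\min\Big\{1,\Big(\frac12+\frac{\varphi}{2\rho}\Big)^+\Big\},$$
with $\varphi=0$ when $X=0$.

At the start of slot $t$, the policy holds the user $i=I(t-1)$. It draws a uniformly random user $j$ and sets $I(t)=j$ with probability $f(\varphi(c_jX_j,c_iX_i;X))$. Otherwise it keeps $i$. This is LM-RSP with the uniform candidate algorithm of [4, Sec. IV-C]. The triple $(X(t),I(t-1),s(t-1))$ is a countable Markov chain.

## V. LM-RSP STABILITY REGION

### A. Key Definitions

A set $O\subseteq[0,1]^m$ is *effectively open* if it is the intersection of the cube with the union of a computably enumerable family of open boxes with rational corners.

A *word* is a finite sequence of rate vectors. A *program* is a random word with finite support and rational probabilities. Programs can be mixed, and they can be concatenated with independent choices.

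Suppose that the policy is run with the backlog frozen at $X\ne0$. A slot with rates $c$ then moves the stored user according to a stochastic matrix $P_c(X)$. For a word $(c^1,\dots,c^k)$, put
$$P=P_{c^1}\cdots P_{c^k},\qquad S=\sum_{l=1}^kP_{c^1}\cdots P_{c^l}\operatorname{diag}(c^l).$$
Row $i$ of $S$ is the mean offered service when user $i$ is stored initially. For a program, $P$ and $S$ are averaged over its words. Both depend only on the direction of $X$.

A program with nonempty words generates a channel by playing independent words in succession. We call them *blocks*. The channel state is the current word together with the position in it. Let $\ell$ be the mean block length, and let $\pi(X)$ be the stationary law of $P(X)$. The *drift* is
$$F(X)=\ell a-\pi(X)S(X).\tag{1}$$

### B. Theorems on Stability Region

An *$m$-dimensional rate cube* is a family
$$a(\vartheta)=a^0+\sigma\sum_{j=1}^m\vartheta_je_j\in(0,1)^N,\qquad\vartheta\in[0,1]^m,$$
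where $a^0$ and $\sigma>0$ are rational.

**Theorem 1.** *Let $m\ge1$, and let $O\subseteq[0,1]^m$ be effectively open. There are a rational channel for $N=5m+20$ users and an $m$-dimensional rate cube in the interior of $\Gamma$ such that, under LM-RSP at rate $a(\vartheta)$:*

(a) *if $\vartheta\in O$, the system is stable in the mean;*

(b) *if $\vartheta\notin O$, the system has no stationary distribution.*

**Theorem 2.** *Let $m\ge2$, and let $O_s,O_u\subseteq[0,1]^m$ be disjoint nonempty compact sets. There are a rational channel for $N=m+1$ users and an $m$-dimensional rate cube in the interior of $\Gamma$ such that, under LM-RSP:*

(a) *the system is stable in the mean on a neighborhood of $a(O_s)$ in $\mathbb R^N$;*

(b) *on a neighborhood of $a(O_u)$ in $\mathbb R^N$, the backlog grows linearly with positive probability from every initial state.*

*Proof.* See Appendix A. $\square$

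### C. Insights into the Region

Let $\mathcal H\subseteq\{1,2,\dots\}$ be the halting set. Apply Theorem 1 with $m=1$ and
$$O=[0,1]\cap\bigcup_{n\in\mathcal H}\Big(\frac1{n+1/2},\frac1{n-1/2}\Big).$$

**Corollary 1.** *There are a fixed rational channel for 25 users and a one-dimensional rate cube such that LM-RSP is stable at $a(1/n)$ exactly when $n\in\mathcal H$. Given a rational arrival vector for this channel, both stability in the mean and the existence of a stationary distribution are undecidable.*

The maximum-weight policy stabilizes all the rates in Corollary 1, since they lie inside $\Gamma$. The difference comes from the stored user. Its law records the outcomes of earlier comparisons, and a later change of channel state converts that record into service for some other queue. Successive slots multiply acceptance probabilities, while random choices of words add them. We show that subtraction is also possible. The channel can therefore make the drift follow a prescribed vector field, in which ratios of backlogs carry out a computation.

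Theorem 1 concerns a cross-section, and we do not claim that its unstable rates have positive volume in $\mathbb R^N$. Theorem 2 does give open sets of unstable rates. For example, take $O_s=\{(0,0),(1,1)\}$ and $O_u=\{(\frac12,\frac12)\}$. The resulting three-user region is neither convex nor closed under reductions in traffic.

## VI. LM-RSP DELAY PERFORMANCE

Start with empty queues, and put $\bar Q(a)=\limsup_T T^{-1}\sum_{t<T}\mathbb E\|X(t)\|_1$. Following [4], the average delay is $\bar D(a)=\bar Q(a)/\|a\|_1$.

**Corollary 2.** *For the channel of Corollary 1, $\bar D(a(1/n))$ is finite for each $n\in\mathcal H$. No total computable function of $n$ bounds it for all $n\in\mathcal H$.*

*Proof.* Such a bound would give a total computable integer function $B(n)$ with $\bar Q(a(1/n))\le B(n)$ on $\mathcal H$. Taking limits of time-averaged laws, $n\in\mathcal H$ would hold exactly when there is a stationary law with mean total backlog at most $B(n)$.

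For an integer $R$, consider nonnegative unknown masses on the states with $\|X\|_1\le R$, subject to these constraints:

- The balance equation holds at every state whose predecessors all lie in this set.
- The first moment of $\|X\|_1$ is at most $B(n)$.
- For $1\le k\le R$, the mass of $\{\|X\|_1\le k\}$ lies in $[1-B(n)/k,\,1]$.

Jumps are bounded, so each state has finitely many predecessors. By a diagonal argument, the required stationary law exists exactly when all these finite systems are feasible. Their coefficients are real algebraic numbers, so feasibility is decidable. Searching for an infeasible system would enumerate the complement of $\mathcal H$, which is impossible. $\square$

## VII. CONCLUSION

Over general Markov channels, the stability region of LM-RSP can have any effectively open cross-section. No decidable condition therefore describes the region exactly, and no computable delay bound covers all of it. Exact descriptions must rely on further assumptions about the channel. It remains open whether independence across users is enough, and whether our results extend to the deterministic comparison rule.

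## APPENDIX A
## PROOFS OF THEOREM 1 AND THEOREM 2

Parts A–C give a construction common to both theorems. By an affine change of the parameter, we replace $[0,1]^m$ with $\Theta=[\frac14,\frac34]^m$.

Write $\hat X_j=X_j/\|X\|_1$ and $\mathcal C(\mu)=\{X\in\mathbb R_+^N\setminus\{0\}:\min_j\hat X_j\ge\mu\}$. On such a cone we use the following objects.

- The threshold rate is $c_*=\lceil\alpha/((1-\rho)\mu)\rceil$.
- A *comparison* is a function $f(\varphi(c_jX_j,c_iX_i;X))$ with $i\ne j$ and integers $c_i,c_j\ge c_*$.
- $\mathcal A$ is the ring of polynomials in comparisons with rational coefficients.
- $\mathcal F$ consists of the quotients of elements of $\mathcal A$ whose denominators are positive on the cone. Its elements are Lipschitz functions of the direction.
- $\pi_*$ is the uniform law, and $U$ is the matrix whose rows all equal $\pi_*$. A program is *closed* if $P=U$ on the cone.

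Lemma 3 provides a closed *reset* program with constant $S$. Lemma 4 shows that closed programs realize every element of $\mathcal A^N$, up to scale and an additive constant. Lemma 5 shows that $\mathcal F$ contains backlog ratios and cutoff functions.

### A. Coordinates

Put $\mu_1=(1-\rho)/(4N)$. Fix an integer $K\ge\alpha/((1-\rho)\mu_1)$, and let
$$h_j(X)=1-f(\varphi(KX_j,0;X)).\tag{2}$$
This is a nonincreasing function of $X_j/\|X\|$, and it vanishes when $\hat X_j\ge\mu_1$. Choose a rational $\mu_0\in(0,\mu_1)$ such that $h_j\ge1/4$ whenever $\hat X_j\le\mu_0$. Write $\mathcal C_i=\mathcal C(\mu_i)$. The objects $c_*$, $\mathcal A$ and $\mathcal F$ now refer to $\mathcal C_0$.

Fix an integer $\bar c\ge c_*$ with $\beta:=\alpha/\bar c\le(1-\rho)/(4N)$, and put $\eta=\min(\rho,1-\rho)/16$. Define
$$\omega=X_0+\beta\|X\|,\qquad u_j=\frac1\eta\Big(\rho+\frac{X_j-X_0}{\omega}\Big),\quad1\le j\le d.$$
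Then
$$X/\omega=t\mathbf 1+\sum_{j\ge1}(\eta u_j-\rho)e_j,\qquad t=X_0/\omega.\tag{3}$$
Since $\omega$ has positive derivative along $\mathbf 1$, the vector $u$ determines the direction of $X$, smoothly.

Let $Q_r=\{\|u\|_\infty\le r\}$. Every point of $Q_4$ occurs. Indeed, as $t$ runs from $\rho+4\eta$ to $1$, the right side of (3) stays in the orthant and its $\omega$-value crosses $1$. On $Q_4$ we have $X_j<X_0$, and hence $\omega\le(1+\beta N)X_0$ and
$$X_j\ge\big(1-(\rho+4\eta)(1+\beta N)\big)X_0\ge\tfrac12(1-\rho)X_0 .$$
Thus $Q_4\subseteq\mathcal C(2\mu_1)$. Moreover, $\varphi(\bar cX_j,\bar cX_0;X)=\eta u_j-\rho$ on $Q_4$. Therefore
$$p_j:=\frac{2\rho}{\eta}f\big(\varphi(\bar cX_j,\bar cX_0;X)\big)\in\mathcal A\quad\text{satisfies}\quad p_j=u_j^+\ \text{ on }Q_4.\tag{4}$$

Define the vector fields
$$E=X/\omega,\qquad E_j=\eta\Big(e_j-\frac{\partial_j\omega}{\sum_i\partial_i\omega}\,\mathbf 1\Big),\quad 1\le j\le d.$$
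By Lemma 5, their entries and the functions $u_j$ belong to $\mathcal F$. Direct differentiation gives
$$\nabla\omega\cdot E=1,\quad\nabla u_i\cdot E=0,\quad\nabla\omega\cdot E_j=0,\quad\omega\nabla u_i\cdot E_j=\mathbf 1_{\{i=j\}}.\tag{5}$$
By (3),
$$-\sum_ju_jE_j=-E+\rho e_0+t'\mathbf 1\tag{6}$$
for some scalar $t'$. Applying $\nabla\omega$ gives $t'=(1-\rho\,\partial_0\omega)/\sum_i\partial_i\omega$, which lies in $[(1-\rho)/2,\,1-\rho]$.

### B. The Channel

The input to the construction is a function $g\in\mathcal F$ and a field $V^0\in\mathcal F^d$ with $V^0_j=0$ for $j\le m$. The function $g$ will control the growth of $\omega$, and $V^0$ will control the motion of $u$.

By Lemma 5, choose $\psi_j\in\mathcal F$ with values in $[0,1]$ such that
$$\psi_j=0\ \text{ on }Q_3\cap\{|u_j|\le2\},\qquad\psi_j=1\ \text{ if }|u_j|\ge3\text{ or }\|u\|_\infty\ge4 .$$
Set $V_j=(1-\psi_j)V_j^0-\psi_ju_j$. Let $\lambda\in\mathcal A$ be a positive common denominator for the entries of $gE$ and $\sum_jV_jE_j$. For a rational $\epsilon\in(0,1]$ and $\vartheta\in\Theta$, the target drift is
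$$W=\lambda\Big(gE+\epsilon\sum_jV_jE_j\Big)+\epsilon\kappa\sum_{j\le m}(\vartheta_j-p_j)e_j.\tag{7}$$
Here $\kappa>0$ is rational, and $\kappa/\min\lambda$ is small enough for Part C.

Apply Lemma 4 to the two fields
$$W^0=\lambda gE,\qquad W^1=\lambda gE+\lambda\sum_jV_jE_j-\kappa\sum_{j\le m}p_je_j.$$
After multiplying $\lambda$ and $\kappa$ by a common positive rational, we obtain closed programs $\Pi^i$ with $\pi_*S=b^i-W^i$ on $\mathcal C_0$.

A block consists of four pieces:

1. For $j=0,\dots,d$ in turn, $M$ slots with rate vector $Ke_j$.
2. The reset program.
3. The program $\Pi^1$ with probability $\epsilon$, and $\Pi^0$ otherwise.
4. Either $L$ or $L+1$ slots with all rates zero, according to a fair coin.

This gives a rational, irreducible, aperiodic channel. Zero-rate slots preserve $\pi_*$, so the block is closed and $\pi=\pi_*$ on $\mathcal C_0$.

Let $b_M$ be the constant of Lemma 6, and define the rate cube by
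$$\ell\,a(\vartheta)=b_M+(1-\epsilon)b^0+\epsilon b^1+\epsilon\kappa\sum_{j\le m}\vartheta_je_j.$$
Put $\nu(h)=(N-1)h/(1+(N-2)h)$. This function is increasing, and $\nu(h)\ge h$. By (1) and Lemma 6,
$$F=W+KM\sum_j\nu(h_j)e_j+O(\max_jh_j)\quad\text{on }\mathcal C_0,\tag{8}$$
$$F=KM\sum_j\nu(h_j)e_j+O(1)\quad\text{everywhere}.\tag{9}$$
The implied constants do not depend on $M$, $L$, $\epsilon$ or $\vartheta$. In particular, $F=W$ exactly on $\mathcal C_1$.

Choose $M$ large enough for Part C and so that $\ell a_j\ge1$ for all $j$. Then choose $L$ so that $a_j\le1/2$ and so that $L$ exceeds the largest possible total service in a block. These choices are uniform in $\epsilon$ and $\vartheta$. The set of words that can occur is now contained in a fixed finite set, and the $a_j$ are uniformly bounded away from $0$ and $1$.

We record a reachability property:

**(R)** From backlog $X$ at the start of a block, every integer vector $X'\ge X$ can be reached at the start of a later block.

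Indeed, with positive probability there are no arrivals before the fourth piece. The arrivals in that piece can then replace all departures and add one packet to any chosen set of queues.

### C. Limit Sets of the Drift

Consider $\dot X=F(X)$, and change time by $d\tau=dt/\omega$. The direction of $X$ then follows an autonomous Lipschitz equation, and
$$\frac{d\log\omega}{d\tau}=\nabla\omega\cdot F.\tag{10}$$

*Step 1: the direction enters $\mathcal C_1$ and stays there.* Suppose that $j$ is a shortest queue and $\hat X_j\le\mu_1$. The derivative of $\hat X_j$ has the sign of $L_j(F)$, where $L_j(y)=y_j-\hat X_j\sum_iy_i$. Since $h_j=\max_ih_i$ and $N\hat X_j\le1/4$,
$$L_j\Big(KM\sum_i\nu(h_i)e_i\Big)\ge\tfrac34KMh_j.$$
Outside $\mathcal C_0$ we have $h_j\ge1/4$, so (9) gives $L_j(F)>0$ for large $M$.

Inside $\mathcal C_0$, the same term dominates the error in (8). The point lies outside $Q_4$, so $V=-u$. Since $L_j(E)=0$, equations (6) and (7) give
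$$L_j(W)\ge\epsilon\big(\lambda(1-\rho)/4-O(\kappa)\big)>0 .$$
By compactness, $\min_j\hat X_j$ increases at a rate bounded away from zero while it is at most $\mu_1$. This also shows that $F_j>0$ whenever $X_j=0$.

*Step 2: the direction enters $Q_3$ and stays there.* On $\mathcal C_1$, equations (5) and (7) give
$$\frac{du_i}{d\tau}=\epsilon\lambda V_i+\epsilon\kappa\sum_{j\le m}G_{ij}(\vartheta_j-p_j),\qquad G_{ij}=\frac{\mathbf 1_{\{i=j\}}-(\eta u_i-\rho)\partial_j\omega}{\eta}.\tag{11}$$
When $|u_i|\ge3$, we have $V_i=-u_i$. For small $\kappa/\min\lambda$, the quantity $|u_i|$ then decreases at a rate bounded away from zero.

*Step 3: $u_j\to\vartheta_j$ for $j\le m$.* On $Q_3$ we have $|\eta u_i-\rho|\le1$ and $0\le\partial_j\omega\le\beta$ for $j\ge1$. Hence
$$\sum_{i,j\le m}v_iG_{ij}v_j\ge\frac{\|v\|^2}{2\eta}\qquad(v\in\mathbb R^m).\tag{12}$$
Let $\mathcal L=\sum_{j\le m}\big((u_j^+)^2/2-\vartheta_ju_j\big)$. Its gradient has entries $v_j=u_j^+-\vartheta_j$. For $j\le m$, the term $V_j=-\psi_ju_j$ is nonzero only when $|u_j|>2$, and then $v_jV_j\le0$. Therefore $d\mathcal L/d\tau\le-\epsilon\kappa\|v\|^2/(2\eta)$.

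By LaSalle's invariance principle and $\vartheta_j>0$, every forward limit set lies in
$$Q^\vartheta=\{u\in Q_3:\ u_j=\vartheta_j\text{ for }j\le m\}.$$
On this set,
$$du/d\tau=\epsilon\lambda V,\qquad\nabla\omega\cdot F=\lambda g .$$
Combining this with (10) gives the following criterion.

**(S)** If $g=-1$ on every forward limit set, then $\omega\to0$ along every solution. By Lemma 2, the system is then stable in the mean at $a(\vartheta)$ and at all nearby rates.

### D. The Field for Theorem 1

A *stack machine* has seven stacks, each holding an infinite word over a finite alphabet. It also has real registers $\mathrm{lo}_i,\mathrm{hi}_i$ for $1\le i\le m$. The top of the first stack is its control state, and some control states are *tests*.

Each tuple of top symbols selects at most one instruction. On each stack, the instruction may pop a symbol and may then push one. To each register it applies the identity, a *halving* $t\mapsto(t+b)/2$ with $b\in\{0,1\}$, or the inverse of a halving.

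A run is *$\vartheta$-legal* if its registers stay in $[-2,3]$ and, at every test,
$$\vartheta\notin\prod_i(\mathrm{lo}_i,\mathrm{hi}_i).\tag{13}$$
Take the machine of Lemma 7. It has an infinite $\vartheta$-legal run exactly when $\vartheta\notin O$.

*Encoding.* Add an eighth stack, onto which every instruction pushes its own name. Let the enlarged alphabet be $\{0,\dots,D-1\}$. Represent pushing the symbol $s$ by
$$\mathrm{push}_s(t)=\frac{t+1+4s}{4D},$$
and popping it by the inverse map. The intervals $J_s=\mathrm{push}_s([-1,2])$ are disjoint subsets of $[0,1]$.

A number in $[-1,2]$ represents a word as follows. If it lies in $J_s$, read $s$, pop, and continue. If it lies in no $J_s$, read zeros forever. Pushes and pops respect this representation. Every infinite word has a code whose successive pops all lie in $[0,1]$.

Store each register minus the corresponding $\vartheta_i$. A configuration becomes a point $x\in\mathbb R^{8+2m}$. An instruction $\iota$ becomes an invertible affine map $\Phi_\iota$ of $x$, which is jointly affine in $(x,\vartheta)$ with rational coefficients.

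Let $\mathcal B_\iota$ be the box in which the first seven coordinates lie in the intervals $J_s$ that select $\iota$, the eighth lies in $[-1,2]$, and the others lie in $[-2,2]$. These boxes are disjoint. Define a smaller box $\mathcal B^-_\iota\subset\operatorname{int}\mathcal B_\iota$ by using $\mathrm{push}_s([0,1])$, $[0,1]$ and $[-1,1]$ instead.

Split the $d=5m+19$ coordinates as
$$u=(u_1,\dots,u_m,\ x,\ y,\ \chi_1,\chi_2,\ z),\qquad x,y\in\mathbb R^{8+2m}.$$
In the maps $\Phi_\iota$, substitute $u_i$ for $\vartheta_i$, so that the field will not depend on $\vartheta$. Positive parts of coordinates and of their negatives are available through (4). Using the cutoffs of Lemma 5, we obtain $\Phi$, $\Phi^-$ and $k_0$, with entries in $\mathcal F$, that have the following properties on $Q_3$.

- $\Phi=\Phi_\iota(x)$ whenever $x\in\mathcal B_\iota$.
- $\Phi^-=\Phi_\iota^{-1}(y)$ whenever the eighth coordinate of $y$ lies in $J_\iota$.
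- $k_0=\psi+\psi'\prod_i(-x_{\mathrm{lo}_i})^+(x_{\mathrm{hi}_i})^+$.

Here $\psi$ is $0$ for $x\in\bigcup\mathcal B_\iota^-$ and $1$ for $x\notin\bigcup\operatorname{int}\mathcal B_\iota$. The cutoff $\psi'$ is $1$ on the boxes of test states and $0$ on the other boxes. On $Q^\vartheta$, the product in $k_0$ vanishes exactly when (13) holds.

*The field.* Put
$$B_1=2\chi_1^+\chi_2^+,\quad B_2=2(-\chi_1)^+\chi_2^+,\quad B_3=2(-\chi_1)^+(-\chi_2)^+,\quad B_4=2\chi_1^+(-\chi_2)^+,$$
$$k=\sum_j\psi_j+(\chi_1^2+\chi_2^2-1)^2+B_1\big(k_0+\|y-\chi_2^2\Phi\|^2\big).$$
Then $k\ge0$ on $Q_3$. Take $g=1-2z$. Let $V^0$ vanish in its first $m$ coordinates, and let the others be given by
$$\begin{gathered}x'=-B_2\Phi^-+B_3y,\qquad y'=B_1\Phi-B_4x,\\ \chi_1'=-\chi_2,\qquad\chi_2'=\chi_1,\qquad z'=(z^2+k)(1-z).\end{gathered}$$

When $\chi$ moves on the unit circle, $B_i$ is supported on the $i$th quarter-turn and has integral $1$. During the first quarter, its running integral is $\chi_2^2$. For $x\in\mathcal B_\iota$ and $\tilde x=\Phi_\iota(x)$, one revolution therefore acts on the pair $(x,y)$ as
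$$(x,0)\to(x,\tilde x)\to(0,\tilde x)\to(\tilde x,\tilde x)\to(\tilde x,0).\tag{14}$$

### E. Proof of Part (a) of Theorem 1

Let $\vartheta\in O$. First, no trajectory of $V$ in $Q^\vartheta$ has $k=0$ for all positive times. Along such a trajectory, $V=V^0$ and $\chi$ lies on the unit circle. In every first quarter, $x$ is constant, lies in some $\mathcal B_\iota$, and passes any test. Also, $y=\chi_2^2\Phi_\iota(x)$ in that quarter. By (14), the successive values of $x$ would represent an infinite $\vartheta$-legal run, contrary to Lemma 7.

On $Q_3$, the $z$-component of $V$ has the weak sign of $1-z$. It vanishes only when $z=1$ or $z=k=0$.

Let $\Omega\subseteq Q^\vartheta$ be a forward limit set. It is compact and invariant in both time directions. Choose a point of $\Omega$ that maximizes $|z-1|$. Since $|z-1|$ is nonincreasing in forward time, it is constant along the backward trajectory of this point. If the maximum were positive, that backward trajectory would have $z=k=0$. Its backward limit set would then contain a complete trajectory with $k=0$, which we have excluded.

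Hence $z=1$ and $g=-1$ on $\Omega$. Criterion (S) proves part (a), for every rational $\epsilon\in(0,1]$. $\square$

### F. Proof of Part (b) of Theorem 1

Let $\vartheta\notin O$. Lemma 7 gives an infinite legal run with registers in $[0,1]$. By (14), it yields a solution $u^*(\tau)$ of $u'=V(u)$, defined for all $\tau\ge0$, that stays in $Q_1\cap Q^\vartheta$ and has $z=k=0$.

We will perturb the arrival law so that the chain tracks $u^*$ up to block $T$. The accuracy gained by then lasts until a much later block $T'$, while the perturbation costs only $O(\log T)$ in relative entropy.

The constants $C,C_i,g_0,r,\Lambda$ below do not depend on $\epsilon$, $\vartheta$, $n_0$ or $T$. This uniformity holds because the words come from a fixed finite set.

*Step 1: the tracking error.* There is $g_0\in(0,\frac12]$ such that, for all sufficiently small $r>0$, we have $\nabla\omega\cdot F\ge2g_0$ within distance $r$ of the trajectory. This follows from (7), since $g=1$ on the trajectory.

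Let $X^*$ have $\omega=1$ and $u=u^*(0)$. Number the blocks from a large integer $n_0$, and start from $X_{n_0}=\lfloor n_0X^*\rfloor$ with any stored user. Let $Z_n=X_n+O(1)$ be the corrected backlog of Lemma 1. Define
$$\omega_n=\omega(Z_n),\quad\tau_{n_0}=0,\quad\tau_{n+1}=\tau_n+\frac{\epsilon\lambda(Z_n)}{\omega_n},\quad\Delta_n=u(Z_n)-u^*(\tau_n).$$
Let $n_*$ be the first $n$ for which $\|\Delta_n\|>r$ or $\omega_n<g_0n$. We have $\|\Delta_{n_0}\|=O(1/n_0)$. Before $n_*$, no service is wasted and $g_0n\le\omega_n\le Cn$.

*Step 2: the perturbed law.* Fix an integer $T>n_0$. For $n<\min(T,n_*)$, change the arrival means in the last slot of block $n$ from $a$ to
$$a-\Lambda\sum_j\Delta_{n,j}E_j(Z_n).$$
We choose $\Lambda$ below, and then take $r$ small enough that these are valid probabilities. Denote the new law by $\tilde{\mathbb P}$.

Before $n_*$, the increment $\Delta_{n+1}-\Delta_n$ is $O(1/n)$. By Lemma 1, (5), (11) and Taylor's formula, its conditional mean is
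$$\frac{\epsilon\lambda\big(V(u(Z_n))-V(u^*(\tau_n))\big)+O(\epsilon\|\Delta_n\|)-\Lambda\mathbf 1_{\{n<T\}}\Delta_n}{\omega_n}+O(n^{-2}).$$
The field $V$ is Lipschitz. Thus, for a sufficiently large fixed $\Lambda$, on $\{n<n_*\}$,
$$\tilde{\mathbb E}\big[\|\Delta_{n+1}\|^2\mid\text{past}\big]\le\frac{C_2}{n^2}+\|\Delta_n\|^2\cdot\begin{cases}1-2/n,&n<T,\\1+C_1\epsilon/n,&n\ge T.\end{cases}\tag{15}$$

*Step 3: the chain tracks for a long time.* Assume $2C_1\epsilon\le1$, and put $T'=\lfloor T^{1/(2C_1\epsilon)}\rfloor$. Define weights by $\gamma_n=\sqrt n$ for $n\le T$, and by $\gamma_{n+1}=\gamma_n/(1+C_1\epsilon/n)$ for $n\ge T$. For $n\ge T$ we have $\gamma_n\ge\sqrt T\,n^{-C_1\epsilon}$. Hence $1\le\gamma_n\le\sqrt n$ for all $n\le T'$.

Multiply (15) by $\gamma_{n+1}$ and sum up to $\min(n_*,T')$. The stopped value of $\gamma_n\|\Delta_n\|^2$ has expectation $O(n_0^{-1/2})$. The probability of stopping by time $T'$ because $\|\Delta_n\|>r$ is therefore $O(r^{-2}n_0^{-1/2})$.

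By (5), the perturbation has no first-order effect on $\omega$. Before $n_*$, the increments of $\omega_n$ are bounded and have conditional mean at least $3g_0/2$. Also, $\omega_{n_0}\ge3g_0n_0/2$. By Azuma's inequality, the probability of stopping because $\omega_n<g_0n$ is at most $\sum_{n\ge n_0}e^{-n/C}$. For large $n_0$, we conclude that
$$\tilde{\mathbb P}(n_*>T')\ge\tfrac12.\tag{16}$$

*Step 4: the cost of the perturbation.* Induction in (15) gives $\tilde{\mathbb E}[\|\Delta_n\|^2;\,n_*\ge n]\le C_2/n$ for $n\le T$. Changing a Bernoulli mean from $a_j$ to $a_j+v$ costs at most $v^2/(a_j(1-a_j))$ in relative entropy. By the chain rule,
$$\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)\le C\Lambda^2\sum_{n=n_0}^{T-1}\frac{C_2}n\le C_3\log T .$$
Every event $\mathcal E$ satisfies $\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)\ge\tilde{\mathbb P}(\mathcal E)\log(1/\mathbb P(\mathcal E))-\log2$. Together with (16), this gives $\mathbb P(n_*>T')\ge T^{-2C_3}/4$.

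Now fix a rational $\epsilon$ small enough that also $8C_1C_3\epsilon\le1$. Then, for arbitrarily large $T'$,
$$\mathbb P(n_*>T')\ge\tfrac14(T'+1)^{-1/2}.\tag{17}$$

*Step 5: there is no stationary law.* Suppose that one exists. Then some state at the start of a block is positive recurrent, and so is every state reachable from it. By (R), for large $n_0$ this includes a state with backlog $\lfloor n_0X^*\rfloor$. Let $R$ be its return time, counted in blocks, so that $\mathbb ER<\infty$.

On $\{n_*>T'\}$, this state is not visited during $[n_1,T']$, where $n_1$ is a constant independent of $T$. Decomposing according to the last visit before $n_1$ gives
$$\mathbb P(n_*>T')\le n_1\,\mathbb P(R>T'-n_1)=O(1/T').$$
This contradicts (17), and proves part (b).

It remains to place the cube inside $\Gamma$. Take a point of $Q^\vartheta$ with $z=1$. There $F=\lambda(-E+O(\epsilon))$, so all entries of $F$ are negative once $\epsilon$ is small, uniformly in $\vartheta\in\Theta$. Hence $0<a(\vartheta)<\pi S/\ell$ coordinatewise. The vector $\pi S/\ell$ is the service rate of the policy with frozen backlog, so it belongs to $\Gamma$. Thus $a(\vartheta)$ is an interior point. $\square$

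### G. Proof of Theorem 2

Take $d=m$ and $V^0=0$. By Lemma 5, choose $g\in\mathcal F$ equal to $-1$ for $u\in O_s$ and to $1$ for $u\in O_u$. The set $Q^\vartheta$ is the single point $u=\vartheta$, so (S) gives part (a).

At any point $u\in O_s$, equation (7) gives $F=-\lambda E+O(\epsilon)$ for all $\vartheta\in\Theta$. As above, a small fixed $\epsilon$ puts the cube in the interior of $\Gamma$.

For part (b), let $\vartheta\in O_u$ and let $a$ be close to $a(\vartheta)$. Use Step 1 of Part F with the constant trajectory $u^*=\vartheta$, and do not perturb the law. For small $r$, and for $a$ close enough to $a(\vartheta)$, we have $\nabla\omega\cdot F\ge2g_0$ whenever $\|u-\vartheta\|\le r$. By (11) and (12), the drift also decreases $\|u-\vartheta\|$ when this distance lies in $[r/2,r]$.

Consequently, before $n_*$, the quantity $\big((\|\Delta_n\|^2-r^2/4)^+\big)^3$ has conditional mean increment at most $C/n^2$. The probability of ever stopping because $\|\Delta_n\|>r$ is thus $O(1/n_0)$. Azuma's inequality controls the other stopping condition, as in Step 3. For large $n_0$, we obtain $n_*=\infty$ with positive probability, and then $\omega_n\ge g_0n$ for all $n\ge n_0$. By (R), such a starting backlog can be reached from every state. $\square$

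## APPENDIX B
## LEMMAS

**Lemma 1.** *Consider a channel generated by a program. Let $(X_n,I_n)$ be the backlog and the stored user at the start of block $n$, and let $Y_n$ be the service wasted in that block. There are bounded vector functions $\xi_i$ such that $Z_n=X_n+\xi_{I_n}(X_n)$ satisfies*
$$\mathbb E[Z_{n+1}-Z_n-Y_n\mid\text{past}]=F(X_n)+O(1/\|X_n\|).$$
*The constants depend only on $N$, $\alpha$, $\rho$ and a finite set containing the words of the program. Adding $v$ to the arrival means in the last slot of the block adds $v$ to the right side.*

*Proof.* If $k$ maximizes $c_kX_k$, every entry in column $k$ of $P_c(X)$ is at least $1/(2N)$. Hence $P_c$, and therefore $P$, contracts zero-sum row vectors in $\ell_1$ by the factor $1-1/(2N)$. It follows that $\pi$ is unique and that
$$\xi=\sum_{k\ge0}P^k(\mathbf 1^{\mathsf T}\pi S-S)$$
converges geometrically. Since $\alpha>0$, the matrices $P$ and $S$ are Lipschitz on the unit sphere. By the uniform contraction, so are $\pi$ and $\xi$. Let $\xi_i$ be row $i$ of $\xi$, and set $\xi_i(0)=0$.

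During a block the backlog moves by $O(1)$. Each acceptance probability is therefore within $O(1/\|X_n\|)$ of its frozen value, whatever the arrivals. Up to this error, the mean offered service and the law of $I_{n+1}$ are row $I_n$ of $S$ and of $P$. The identity $P\xi-\xi=S-\mathbf 1^{\mathsf T}\pi S$ now gives both claims. $\square$

**Lemma 2.** *Suppose that $F_j(X)>0$ whenever $X\neq0$ and $X_j=0$. Suppose also that every solution of $\dot x=F(x)$ starting in the nonzero orthant has $\inf_t\|x(t)\|=0$. Then the system is stable in the mean at $a$ and at all sufficiently close rates.*

*Proof.* By continuous dependence and compactness, there is $T$ such that every solution starting at norm $1$ reaches norm below $1/4$ by time $T$. This property and the condition on the faces persist under small changes of $a$. We use only these two properties.

Start with backlog norm $R$. Stop at the first block $n\ge1$ with $\|X_n\|\le R/2$, or at block $\lceil TR\rceil+1$ if that is earlier. Scale space and time by $R$, and let $R\to\infty$. Increments are bounded, so the scaled paths are tight and their martingale parts vanish. By Lemma 1, every limit satisfies $\dot x=F(x)+\dot y$ until it stops. Here $y_j$ is Lipschitz and nondecreasing, and it increases only when $x_j=0$.

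At almost every time with $x_j=0$, we have $\dot x_j=0$, whereas $F_j+\dot y_j>0$. Such times therefore have measure zero, and $y$ is constant. The limit solves the differential equation, so its norm cannot stay at least $1/2$ throughout $[0,T]$.

Thus the chain stops at norm at most $R/2$ with probability tending to $1$, uniformly in the initial state. The stopped norm is always $O(R+1)$. Its second moment is consequently at most $R^2/2+C$ for every $R$.

Repeat the stopping rule. The second moments at the successive stopping times are uniformly bounded. Over an epoch starting at norm $R$, the sum of $\|X(t)\|$ is $O(1+R^2)$. The first $t$ slots are covered by at most $t$ epochs and an initial partial block. This proves stability in the mean. $\square$

Lemmas 3–5 concern a fixed cone $\mathcal C(\mu)$ with $0<\mu<1/N$. Say that a rate $c$ *dominates* $c'$ if $(1-\rho)\mu c\ge c'+\alpha$. On the cone, a user with rate $c$ then wins every comparison against a user with rate $c'$. Every rate at least $c_*$ dominates $0$.

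Call a program *constant* if the transition matrix of each of its slots is rational and constant on the cone. Let $\mathcal Z$ be the space of zero-sum row vectors.

**Lemma 3.** *There is a constant program with $P=U$, called the reset. For every rational linear map $H:\mathcal Z\to\mathcal Z$, there is a constant program whose matrix acts on $\mathcal Z$ as a positive rational multiple of $H$.*

*Proof.* Rank the users, and choose rates so that each dominates those ranked below it. Let $R$ be the transition matrix of this slot. The stored user never leaves the top $k$ users, and it enters that set from outside with probability $k/N$. For $v\in\mathcal Z$, the matrix $R$ therefore multiplies the sum of the top $k$ coordinates by $1-k/N$.

If $i$ and $j$ are ranked first and second, it follows that, on $\mathcal Z$,
$$(1-1/N)^{-t}R^t\longrightarrow H_{ij}\quad(t\to\infty),\qquad vH_{ij}=v_i(e_i-e_j).$$
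The product $H_{01}H_{12}H_{20}$ sends $v$ to $v_0(e_2-e_0)$, so its trace on $\mathcal Z$ is $-1$. Hence some constant word has negative trace on $\mathcal Z$.

Relabel the users in this word by a uniformly random permutation. The resulting matrix commutes with all permutations, so it acts on $\mathcal Z$ as a negative rational multiple of the identity. A suitable rational mixture with the empty word acts as zero on $\mathcal Z$. Being permutation invariant, this mixture has matrix $U$.

The nonnegative rational multiples of the maps induced by constant programs form a convex cone over $\mathbb Q$. Composition with the negative multiple of the identity shows that this cone is a rational vector space. Its real span is closed and so contains every $H_{ij}$. These maps span all linear maps of $\mathcal Z$, which proves the second claim. $\square$

**Lemma 4.** *For every $W\in\mathcal A^N$ and every sufficiently small rational $\gamma>0$, there is a closed program with $\pi_*S=b-\gamma W$ on the cone, where $b$ is a constant rational vector.*

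*Proof.* Let $\mathcal K$ consist of the functions $W$ for which some closed program has $\pi_*S=b+\gamma W$, with $b$ rational and $\gamma>0$ rational. Mixing programs shows that $\mathcal K$ is a convex cone over $\mathbb Q$. It contains the rational constants, and mixing with the reset reduces $\gamma$ at will. Since $\mathcal A=-\mathcal A$, it suffices to prove $\mathcal A^N\subseteq\mathcal K$.

For a word $w$, let $\pi_w(X)$ be the law of the stored user after $w$, starting from $\pi_*$. Put $v_w=\pi_w-\pi_*$.

*Step 1: $v_wB\in\mathcal K$ for every rational matrix $B$.* We use induction on the length of $w$. The empty word is trivial.

Fix users $i,k$ and a sign. By Lemma 3, there is a constant program with matrix $T$ such that $(vT)_k=\pm\gamma v_i$ for $v\in\mathcal Z$, with $\gamma>0$. Play $w$, then this program, then one slot with rate vector $M'e_k$, where $M'\ge c_*$, and finally the reset. The result is closed.

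The transition matrix of the single slot does not depend on $M'$. Up to a constant, the service in that slot is
$$\pm M'\gamma(1-1/N)\,(v_w)_i\,e_k .$$
The last slot of $w$ and the two constant programs contribute a constant plus $v_wB_0$, where $B_0$ is rational and independent of $M'$. The earlier slots of $w$ contribute affine functions of $v_{w'}$ for proper prefixes $w'$. By induction, we can cancel these within $\mathcal K$.

Let $M'$ grow. The cone $\{B:v_wB\in\mathcal K\}$ then contains rational matrices arbitrarily close to each signed matrix unit. It therefore contains every rational matrix.

*Step 2: the rational span $\mathcal V$ of the entries of all the $\pi_w$ contains $\mathcal A$.* Clearly $1\in\mathcal V$. Let $q=f(\varphi(c_jX_j,c_iX_i;X))$ be a comparison. Take $c=c_ie_i+c_je_j$, and obtain $c'$ by replacing $c_i$ with a rate that dominates $c_j$.

The matrices $P_c$ and $P_{c'}$ differ only in comparisons between $i$ and $j$. Thus, for every law $\pi$,
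$$\big(\pi(P_c-P_{c'})\big)_j=\frac qN(\pi_i+\pi_j).$$
If $\pi=\pi_wT$ for a constant program with matrix $T$, the left side belongs to $\mathcal V$. Taking $T=U$ gives $q\in\mathcal V$.

Since $N\ge3$, Lemma 3 also lets us choose $T$ with $(vT)_i+(vT)_j=\gamma v_k$ on $\mathcal Z$, for any prescribed $k$. This gives $q\,(\pi_w)_k\in\mathcal V$. So $\mathcal V$ is closed under multiplication by comparisons, and $\mathcal A\subseteq\mathcal V$. Step 1 gives $\mathcal V^N\subseteq\mathcal K$, which completes the proof. $\square$

**Lemma 5.** (i) *For any two disjoint closed sets of directions in the cone, some element of $\mathcal F$ with values in $[0,1]$ equals $0$ on the first and $1$ on the second.*

(ii) *The functions $X_j/X_0$ and $\|X\|/X_0$ belong to $\mathcal F$.*

*Proof.* Let $X$ and $X'$ be distinct directions. There are $i,j$ and a rational $t>0$ with
$$tX'_j/X'_i<1-\rho<tX_j/X_i .$$
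Take $c_j/c_i=t$ with both rates large. The resulting comparison is positive at $X$ and vanishes near $X'$. By compactness, a finite product of comparisons is positive at $X$ and vanishes outside any prescribed neighborhood of $X$.

Every open cover of the directions therefore admits finitely many nonnegative functions $q_k\in\mathcal A$, each vanishing outside a member of the cover, with $\sum_kq_k>0$. Apply this to the complements of the two closed sets. A suitable partial sum of the $q_k$, divided by the full sum, proves (i).

For (ii), fix a direction and $j\ge1$. Choose large rates $c_0,c_j$ with $c_jX_j/(c_0X_0)$ close to $1-\rho/2$. Put $\Lambda_0=c_0X_0+\alpha\|X\|$. Near the chosen direction, the comparison equals
$$\frac12+\frac{c_jX_j-c_0X_0}{2\rho\Lambda_0},$$
and the same formula holds with $c_j+1$ in place of $c_j$. Linear combinations show that $X_j/\Lambda_0$, $X_0/\Lambda_0$ and $\|X\|/\Lambda_0$ agree locally with elements of $\mathcal A$.

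Each function in (ii) is thus locally a quotient $y_k/y'_k$ of elements of $\mathcal A$, with $y'_k>0$ on the neighborhood. Globally it equals $\sum_kq_ky_k/\sum_kq_ky'_k$. $\square$

**Lemma 6.** *Consider the first two pieces of the block in Appendix A. From any initial law and at any $X\ne0$, their mean offered service is*
$$KM\mathbf 1-KM\sum_j\nu(h_j)e_j+O(1).$$
*From the law $\pi_*$ and on $\mathcal C_0$, it is*
$$b_M-KM\sum_j\nu(h_j)e_j+O(\max_jh_j),$$
*where $b_M=KM\mathbf 1+O(1)$ is a constant rational vector. The implied constants do not depend on $M$.*

*Proof.* The transition matrix for the rate vector $Ke_j$ is an affine function of $h_j\in[0,\frac12]$ alone. By the contraction in Lemma 1 and a telescoping sum, its powers are Lipschitz in $h_j$, uniformly in the exponent. Starting from $\pi_*$, the law at either end of each run of $M$ slots is therefore within $O(\max_ih_i)$ of its value at $h=0$.

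In run $j$, let $q_t$ be the probability that user $j$ is stored after $t$ slots. Then
$$q_{t+1}=\frac{1-h_j}N+\varsigma q_t,\qquad\varsigma=1-\frac{1+(N-2)h_j}N\in\Big[\frac12,1-\frac1N\Big].$$
The fixed point is $1-\nu(h_j)$. The service offered to user $j$ in this run is consequently
$$KM\big(1-\nu(h_j)\big)+K\big(q_0-1+\nu(h_j)\big)\sum_{t=1}^M\varsigma^t.$$
The second term is bounded and Lipschitz in $(q_0,h_j)$, uniformly in $M$. The reset offers bounded service everywhere, and its service matrix is constant on $\mathcal C_0$. Take $b_M$ to be the total service from $\pi_*$ at $h=0$. $\square$

**Lemma 7.** *Let $O$ be effectively open in $\Theta$. There is a stack machine with the following properties for $\vartheta\in\Theta$. If $\vartheta\notin O$, it has an infinite $\vartheta$-legal run with registers in $[0,1]$. If $\vartheta\in O$, it has no infinite $\vartheta$-legal run from any configuration.*

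*Proof.* We may assume that the boxes defining $O$ lie in $(0,1)^m$.

*The enumerator.* We first describe a two-stack automaton $\mathcal M$, which has the power of a Turing machine. It starts with a marker on each stack, never removes these markers, and never halts. It considers every enumerated box $\prod_i(l_i,r_i)$ for arbitrarily large integers $k$. For each such pair, it uses halvings to bring $\mathrm{lo}_i$ into $(l_i,l_i+1/k)$ and $\mathrm{hi}_i$ into $(r_i-1/k,r_i)$. It then enters a test state.

This can be done for all initial register values in $[-2,3]$ at once. Indeed, $t$ halvings can send that interval to $2^{-t}(j+[-2,3])$ for any chosen integer $0\le j<2^t$.

If $\vartheta\notin O$, every test is passed. If $\vartheta\in O$, there is $n$ such that a test fails within $n$ steps, for all initial register values in $[-2,3]$.

On a third stack, log the state and the top symbols used at each step. The top of this log determines the current state of $\mathcal M$, and it allows the last step to be undone. Tests are made only after forward steps.

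*The recursive procedure.* Add a control stack, a stack of return addresses, and two counter stacks called `todo` and `done`. The value of a counter is its number of leading ones, which may be infinite. The machine executes the following procedure.

1. Push markers on `done` and on the three stacks of $\mathcal M$.
2. While `todo` is positive: decrement `todo`; CALL; increment `done`; make one step of $\mathcal M$.
3. While `done` is positive: undo one step of $\mathcal M$; decrement `done`; CALL; increment `todo`.
4. Pop the four markers and return.

CALL saves the return address and runs the same procedure with the roles of the two counter stacks exchanged. The roles are exchanged again on return. The initial value of `todo` in a call is its *budget*, and it equals the caller's value of `done`.

Ignore the outcomes of tests for a moment. A call with finite budget $b$ issues only calls with budgets below $b$. By induction, it runs a fresh copy of $\mathcal M$ for $b$ steps, undoes them, and returns with the counters, the stacks of $\mathcal M$ and the registers restored. A call with infinite budget runs a fresh copy forever.

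If $\vartheta\notin O$, start a call with infinite budget and registers in $[0,1]$. Halvings and their exact undoing keep the registers in $[0,1]$, and every test is passed. This is the required run.

Now let $\vartheta\in O$, and suppose that some configuration has an infinite legal run. Every call issued during this run has budget below $n$, since otherwise a test would fail. Each such call therefore returns and restores the data.

Consider the activation of the procedure in progress at the start. In line 2, `done` increases between consecutive calls and stays below $n$ at each call, so the loop ends. In line 3, `done` is finite at the first call and then decreases, so that loop also ends. The activation thus returns to a caller. The same argument applies to that caller, and so on indefinitely.

Let $b_i$ be the value of `todo` at the $i$th of these returns. It becomes the caller's value of `done`. The caller next increments one of its counters, and line 3 eventually transfers all of `done` to `todo`. Hence $b_{i+1}\ge b_i+1$. If $b_i\ge1$, the caller also issues a call with budget at least $b_i-1$. For large $i$ this budget is at least $n$, a contradiction. $\square$
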